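\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Update}{Update}
\DeclareMathOperator{\Keep}{Keep}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
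\newtheorem{assumption}{Assumption}

\title{Minimax Transfer Learning for Matrix Completion\\ without Sample Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the completion of a low-rank target matrix with the help of source matrices that are close to it in nuclear norm. Liu, Xie and Weng (2025) bounded the error when the target holds a constant fraction of all observations, a regime in which sources cannot improve the rate. We remove this restriction and their dimension-dependent sample size requirements. We also let every source have its own size and its own distance from the target, and determine the resulting minimax rate up to constants. The rate is a sum of bias--variance trade-offs, one for each singular direction. It can be polynomially smaller than the best rate available from a single similarity level. A sequence of convex programs attains it, given the order of the sources but neither their distances nor the rank. For a common distance, we further treat unknown sampling distributions that differ between datasets. The earlier condition on sampling heterogeneity can be dropped when sampling is within constant factors of uniform and the sources are on average as large as the target, but it cannot be dropped in general.
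\end{abstract}

\section{Introduction}

A dataset of direct interest is often small, while related datasets are plentiful. \textit{Transfer learning} uses the related data, called sources, to improve estimation on the target. It matters most when the sources are much larger than the target, and in that situation they are seldom equally relevant.

The statistical theory of transfer is best developed for sparse regression. There the standard method fits a model to source or pooled data and then corrects its bias on the target \citep{bastani,licaili,tianfeng}. Penalized joint fits make the first step robust to differences between the designs \citep{transfusion}.

This paper concerns matrix completion, in which a low-rank matrix is estimated from noisy observations of some of its entries \citep{klt,nw,klopp}. We observe $K+1$ independent datasets
\begin{equation}\label{model}
Y_i^{(k)}=\langle X_i^{(k)},A_k\rangle+\xi_i^{(k)},\qquad i\in[n_k],\quad k=0,1,\ldots,K,
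\end{equation}
where $X_i^{(k)}$ marks one random entry of an $m_1\times m_2$ matrix. The target $A_0$ has rank at most $r$. Write $N=\sum_kn_k$, $M=m_1\vee m_2$, $m=m_1\wedge m_2$ and $d=m_1+m_2$.

The closest work is that of \citet{lxw}. They assume $\|A_k-A_0\|_*\le h$ for all $k$. With $\eta=h/\sqrt{m_1m_2}$, and up to scale factors, their Theorem 4.1 bounds the mean squared entrywise error of the estimator TransMC by
\begin{equation}\label{old}
\frac{rM}{N}+\min\Big\{\eta\sqrt{\frac{M}{n_0}},\ \eta^2\Big\}.
\end{equation}
The bound has no logarithmic factor, as in the single-task result of \citet{liuweng}; both rest on the inequalities of \citet{bvh24}. It requires $n_0\gtrsim m\log^5d$, a condition on sampling heterogeneity, and the sample-balance condition $n_0\ge c_0N$. As the authors point out, under the last condition $rM/N$ has the order of the target-only rate $rM/n_0$. The theorem thus leaves open whether transfer improves the rate.

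Several other lines of work are related. \citet{jalan} and \citet{smart} study transfer between matrices that are linked through their singular subspaces. For row-sparse regression, \citet{limkolar} prove upper bounds in terms of a weighted average of source-specific distances, and a lower bound for a common distance. \citet{yin} insert a cluster-level correction between pooling and debiasing in generalized linear models. \citet{cm} find the minimax rate for an unstructured parameter when each source has its own Euclidean distance; in their problem it is optimal to pool a single subset of the sources. Following \citet{hk}, they also use a known ordering of the sources for adaptation. None of these results covers model \eqref{model} with nuclear norm contrasts and $N\gg n_0$.

We go beyond \eqref{old} in three respects. First, we drop the sample-balance condition and the requirement $n_0\gtrsim m\log^5 d$, and still incur no logarithmic factor. Second, under a common sampling distribution, we allow separate distances $h_1\le\cdots\le h_K$. With $h_0=0$, the minimax rate is
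\begin{equation}\label{new}
\sum_{s=1}^r\ \min_{0\le k\le K}\Big\{\frac{M}{n_0+\cdots+n_k}+\frac{h_k^2}{s^2m_1m_2}\Big\},
\end{equation}
again up to scale factors and capped at the trivial error. The best set of sources changes with $s$. As a result, \eqref{new} can be smaller by a factor of order $r^{1/3}$ than \eqref{old} applied to the best subset of sources. Third, we give conditions under which the heterogeneity condition can be removed, and a lower bound showing that some condition is needed.

Two tools make this possible. One is an oracle inequality for the debiasing step that has leading constant one and does not involve the nuclear norm of the initial error, so that it can be iterated. The other is a decomposition of a sparse random matrix that holds for every sample size.

Section~\ref{sec:setup} gives the assumptions and notation. Section~\ref{sec:method} describes the estimators, and Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:disc} lists what remains open. Section~\ref{sec:proofs} contains the proofs.

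\section{Problem Setup}\label{sec:setup}

All observations in \eqref{model} are independent. The matrix $X_i^{(k)}$ equals $e_je_l^T$ with probability $P^{(k)}_{jl}$, where $e_j\in\Rb^{m_1}$ and $e_l\in\Rb^{m_2}$ are coordinate vectors. We take $K\geq1$, and $n_0\ge4$ so that the target sample can be split.

\begin{assumption}\label{A1}
There are numbers $0=h_0\le h_1\le\cdots\le h_K$ with $\|A_k-A_0\|_*\le h_k$ for all $k$.
\end{assumption}

Our estimators use the order in which the sources are listed, but not the numbers $h_k$. In the setting of \citet{lxw} we have $h_1=\cdots=h_K=h$, and every order is valid.

\begin{assumption}\label{A2}
$\rank(A_0)\le r$ with $1\le r\le m$, and $\|A_k\|_\infty\le a$ for all $k$, where $a>0$.
\end{assumption}

\begin{assumption}\label{A3}
There are $\mu,L_1\ge1$ such that each $P=P^{(k)}$ has the following properties:
(1) every entry is at least $1/(\mu m_1m_2)$;
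(2) every row sum and column sum is at most $L_1/m$;
(3) every entry is at most $L_1/(m\log^2d)$.
\end{assumption}

This is the sampling assumption of \citet{lxw}, with $\log^3d$ relaxed to $\log^2d$. Uniform sampling satisfies it with $\mu=1$ and $L_1=2$.

\begin{assumption}\label{A4}
$\Eb[\exp(u\xi_i^{(k)})\mid X_i^{(k)}]\le\exp(u^2v^2/2)$ for all $u\in\Rb$ and all $i,k$.
\end{assumption}

It is convenient to allow \emph{blank} observations $(X,Y)=(0,0)$, so that a sampling matrix $P$ may have total mass below one. For example, suppose the $P^{(k)}$ are different but known. Retain an observation of entry $(j,l)$ in dataset $k$ with probability $1/(\mu m_1m_2P^{(k)}_{jl})$, and otherwise make it blank. All datasets then share the sampling matrix with entries $1/(\mu m_1m_2)$, and Assumptions~\ref{A3} and~\ref{A4} still hold.

\subsection{Notation}

\begin{itemize}
\item $N_k=n_0+\cdots+n_k$, $\alpha_k=n_k/N$, $\bar A=\sum_{k=0}^K\alpha_kA_k$ and $\bar P=\sum_{k=0}^K\alpha_kP^{(k)}$.
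\item $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the spectral, Frobenius and nuclear norms. The norms $\|A\|_\infty$ and $\|A\|_1$ are entrywise, and so is the product $\odot$. We write $A(X)=\langle X,A\rangle$. The map $\clip$ truncates each entry to $[-a,a]$.
\item $|A|_2=\|A\|_F/\sqrt{m_1m_2}$, $|A|_*=\|A\|_*/\sqrt{m_1m_2}$ and $\|A\|_P^2=\sum_{j,l}P_{jl}A_{jl}^2$. Thus $|A|_2\le|A|_*$, and $|A|_2^2\le\mu\|A\|_P^2$ under Assumption~\ref{A3}(1).
\item $\eta_k=h_k/\sqrt{m_1m_2}$ and $\sigma=\max(a,v)$. For a fixed confidence parameter $t\ge M$, put $\eps(n)=\sigma\sqrt{t/n}$ and $\gamma(n)=\mu\eps(n)$.
\item The rate function is
\begin{equation}\label{R}
\cR(z)=\sum_{s=1}^r\min_{0\le k\le K}\Big\{\frac z{N_k}+\frac{\eta_k^2}{s^2}\Big\}.
\end{equation}
\item $C$ and $c$ are positive constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.
\end{itemize}

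\section{Methodology}\label{sec:method}

We consider two scenarios. In the first, the datasets share one unknown sampling distribution; by the blanking device above, this includes different but known distributions. In the second, the distributions are different and unknown.

\subsection{Sequential transfer along the ordered sources}

For a sample of size $n$, let $\hat L(A)=n^{-1}\sum_i(Y_i-A(X_i))^2$. Suppose an estimate $F$ with $\|F\|_\infty\le a$ has been built from other data. We can discard it and start again, or we can correct it:
\begin{align}
\hat A&\in\argmin_{\|A\|_\infty\le a}\big\{\hat L(A)+\lambda|A|_*\big\},\label{restart}\\
\hat D&\in\argmin_{\|D\|_\infty\le 2a}\big\{\hat L(F+D)+\lambda|D|_*\big\}.\label{correct}
\end{align}
Program \eqref{restart} is the estimator of \citet{klopp}. Program \eqref{correct} is the debiasing step of TransMC with one change: the constraint is on $D$ and not on $F+D$. The true contrast is therefore feasible whatever $F$ is.

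For a batch $\cD$ of $n\ge2$ observations, define $\Update(F,\cD)$ as follows.
\begin{enumerate}
\item Pair consecutive observations, dropping the last one if $n$ is odd. In each pair, a fair coin sends one observation to a fitting half and the other to a validation half.
\item Solve \eqref{restart} and \eqref{correct} on the fitting half with $\lambda=C_1\eps(n)$.
\item Return whichever of $\hat A$ and $\clip(F+\hat D)$ has the smaller loss on the validation half.
\end{enumerate}

Algorithm~\ref{alg1}, which we call \textbf{ChainMC}, applies this operation to batches that become smaller and closer to the target. It then decides where to stop by the method of \citet{lepski}. It solves at most $2\log_2(2N/n_0)$ convex programs.

\begin{algorithm}[ht]
\caption{ChainMC}\label{alg1}
\KwData{Datasets $0,\ldots,K$; the numbers $a,v,\mu,t$; constants $C_1,C_2$.}
List the observations in the order of the datasets, target first\;
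Cut the list into consecutive batches $\cD_0,\ldots,\cD_J$, with $|\cD_\ell|=2^\ell n_0$ and $J$ as large as possible\;
$F_{J+1}\leftarrow0$\;
\For{$\ell=J,J-1,\ldots,0$}{$F_\ell\leftarrow\Update(F_{\ell+1},\cD_\ell)$\;}
$\hat\ell\leftarrow\max\{\ell\le J:\ |F_\ell-F_j|_2\le C_2\gamma(2^jn_0)\text{ for all }0\le j<\ell\}$\;
Output $\hat A_C=F_{\hat\ell}$\;
\end{algorithm}

\subsection{Transfer under unequal sampling}

In the second scenario we build one pilot estimate and update it on the target. Let $p=\lfloor n_0/2\rfloor/n_0\in[1/3,1/2]$. The \emph{pilot sample} retains the first $\lfloor n_0/2\rfloor$ target observations, and retains each source observation independently with probability $p$. All other observations are made blank, so the pilot sample has size $N$.

Set $\lambda=C_1\eps(N)$. The pooled pilot $\tilde A$ is the solution of \eqref{restart} on the pilot sample. The fused pilot, adapted from \citet{transfusion}, is $\check A=\sum_k\alpha_k\hat U_k$. Here $(\hat U,\hat U_0,\ldots,\hat U_K)$ minimizes
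\begin{equation}\label{fused}
\frac1N\sum_{k=0}^K\sum_{i=1}^{n_k}\big(Y_i^{(k)}-U_k(X_i^{(k)})\big)^2+\lambda\Big(|U|_*+3\sum_{k=0}^K\sqrt{\alpha_k}\,|U_k-U|_*\Big)
\end{equation}
on the pilot sample, over matrices with entries in $[-a,a]$. Finally, let $\Keep(F,G;\gamma)$ equal $F$ if $|F-G|_2\le C_2\gamma$, and $G$ otherwise. Algorithm~\ref{alg2}, called \textbf{PilotMC}, combines these steps.

\begin{algorithm}[ht]
\caption{PilotMC}\label{alg2}
\KwData{As in Algorithm~\ref{alg1}, and a choice of version (a) or (b).}
Form the pilot sample, and let $\cD$ be the remaining target observations\;
In version (a), $F\leftarrow\tilde A$. In version (b), $F\leftarrow\Keep(\tilde A,\check A;\sqrt{K+1}\,\gamma(N))$\;
$G\leftarrow\Update(F,\cD)$\;
Output $\hat A_P=\Keep(F,G;\gamma(n_0))$\;
\end{algorithm}

\section{Theory}\label{sec:theory}

In both upper bounds, $C_1$ and then $C_2$ are fixed to be sufficiently large. All proofs are in Section~\ref{sec:proofs}.

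\subsection{Theory on ChainMC}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{A1}--\ref{A4} hold and $P^{(0)}=\cdots=P^{(K)}$. For every $t\ge M$, with probability at least $1-e^{-t}\log_2(2N/n_0)$,
\begin{equation}\label{upper}
\frac{\|\hat A_C-A_0\|_F^2}{m_1m_2}\le C\min\big\{a^2,\ \cR(\mu^2\sigma^2t)\big\}.
\end{equation}
The constants $C_1,C_2,C$ can be chosen to depend only on $L_1$.
\end{theorem}

\noindent Three comments help to read this bound.

\begin{itemize}
\item[1.] With $t=2M$ the rate has no logarithmic factor. The failure probability is then at most $e^{-M}\le1/d$, provided $\log_2(2N/n_0)\le e^M$. The number of sources is arbitrary, and a source may contain a single observation.

\item[2.] Suppose $\eta_1=\cdots=\eta_K=\eta$. The $s$-th term of \eqref{R} is then of order $z/N+\min\{z/n_0,\eta^2/s^2\}$. Summing over $s$ gives
\begin{equation}\label{Rh}
\cR(z)\asymp\cR_h(z):=\frac{rz}N+\min\Big\{\frac{rz}{n_0},\ \eta\sqrt{\frac z{n_0}},\ \eta^2\Big\}.
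\end{equation}
At $z=\mu^2\sigma^2M$ this is the bound of \citet{lxw}, with the target-only rate added to the minimum. It is of smaller order than $rz/n_0$ exactly when $N/n_0\to\infty$ and $\eta=o(r\sqrt{z/n_0})$. Their theorem excludes this regime.

\item[3.] Separate distances can change the rate polynomially. Put $\zeta^2=z/n_0$. For an integer $q\geq 2$, take $K=2$, $r=q^3$, $(n_1,n_2)=(q^2n_0,q^3n_0)$ and $(\eta_1,\eta_2)=(\zeta,q\zeta)$. Using $k=1$ for $s\le q^2$ and $k=2$ for $s>q^2$ gives $\cR(z)\le5\zeta^2$. In contrast, for any subset of the two sources and any valid common distance, \eqref{Rh} is at least $q\zeta^2/2=r^{1/3}\zeta^2/2$.
\end{itemize}

The next theorem shows that \eqref{R} cannot be improved for any choice of sizes and distances. Let $\Omega$ be the set of tuples $(A_0,\ldots,A_K)$ that satisfy Assumptions~\ref{A1} and~\ref{A2}.

\begin{theorem}\label{thm:lower}
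Suppose that sampling is uniform and that the noise is $\mathcal N(0,v^2)$, independent of the sampled positions. There is a universal $c>0$ such that
\begin{equation}\label{lower}
\inf_{\hat A}\sup_{\Omega}\Pb\Big(\frac{\|\hat A-A_0\|_F^2}{m_1m_2}\ge c\min\{a^2,\cR(v^2M)\}\Big)\ge\frac14 .
\end{equation}
If $8N\le m_1m_2$, then \eqref{lower} holds with $\cR(\sigma^2M)$ in place of $\cR(v^2M)$, even when $v=0$.
\end{theorem}

\begin{remark}
In this model, the minimax rate over $\Omega$ is therefore $\min\{a^2,\cR(\sigma^2M)\}$ whenever $a\lesssim v$ or $8N\le m_1m_2$. The proviso on $N/n_0$ in comment~1 is needed only for adaptation; see the end of Section~\ref{sec:pf1}. Unlike the class in Theorem 4.2 of \citet{lxw}, the class $\Omega$ includes the entrywise bound. The upper and lower bounds thus refer to the same parameter space.
\end{remark}

\subsection{Theory on PilotMC}

We now let the sampling distributions differ, and return to a common distance.

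\begin{theorem}\label{thm:hetero}
Suppose Assumptions~\ref{A1}--\ref{A4} hold with $\eta_1=\cdots=\eta_K=\eta$. Let $t\ge M$ and $z=\mu^2\sigma^2t$. Each of the following bounds holds with probability at least $1-e^{-t}$.
\begin{itemize}
\item[(a)] Assume
\begin{equation}\label{hetcond}
\Big\|\sum_{k=0}^K\alpha_kP^{(k)}\odot(A_k-\bar A)\Big\|\le\frac{L_2\sigma}{\sqrt{Nm}},
\end{equation}
and $P^{(0)}\le\kappa\bar P$ entrywise. Then version (a) satisfies $|\hat A_P-A_0|_2^2\le C\cR_h(z)$. The constants depend only on $L_1,L_2,\kappa$.
\item[(b)] Assume instead that $P^{(k)}_{jl}\le\kappa/(m_1m_2)$ for all $j,l,k$, and that $K\le d^\kappa$. Put $n_*=\min\{n_0,N/(K+1)\}$. Then version (b) satisfies
\begin{equation}\label{upperb}
|\hat A_P-A_0|_2^2\le C\Big[\frac{rz}N+\min\Big\{\frac{rz}{n_0},\ \eta\sqrt{\frac z{n_*}},\ \eta^2\Big\}\Big].
\end{equation}
The constants depend only on $L_1,\mu,\kappa$.
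\end{itemize}
\end{theorem}

Condition \eqref{hetcond} is implied by the first part of Assumption 5 of \citet{lxw}. Their condition $n_0\ge c_0N$ gives $P^{(0)}\le c_0^{-1}\bar P$. Hence part (a) with $t=M$ yields the bound of their Theorem 4.1 under strictly weaker hypotheses, although for a different estimator.

Condition \eqref{hetcond} becomes harder to meet as $N$ grows, and part (b) does without it. If $K$ is bounded, or if the average source size is at least of order $n_0$, then $n_*\asymp n_0$ and \eqref{upperb} is the optimal rate $\cR_h(z)$. With many small sources, unknown sampling has a real cost.

\begin{proposition}\label{prop:need}
Let $n_1=\cdots=n_K=1$ and $\eta_1=\cdots=\eta_K=\eta$, and let $2r$ divide $m$. Suppose the target is sampled uniformly and the noise is as in Theorem~\ref{thm:lower}. For a universal $c>0$,
\[
\inf_{\hat A}\sup\Pb\Big(|\hat A-A_0|_2^2\ge c\min\Big\{\frac{v^2rM}{n_0},\ \frac{(a\wedge\eta)^2}{\log^2(2K)}\Big\}\Big)\ge\frac18 .
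\]
The supremum is over $\Omega$ and over source sampling distributions with $2/3\le m_1m_2P_{jl}^{(k)}\le4/3$.
\end{proposition}

For example, take $a=v=1$, $K=rn_0$ and $\eta^2=rM/n_0\le1$. Then the lower bound is of order $\sqrt r/\log^2(2K)$ times $\cR_h(M)$. So \eqref{hetcond} cannot simply be deleted from part (a).

\section{Discussion}\label{sec:disc}

Transfer improves the rate of matrix completion when the target sample is a vanishing share of the data and the sources are close enough. Formula \eqref{R} measures the gain for arbitrary source sizes and distances.

Several questions remain. ChainMC needs the order of the sources. Without it a loss is unavoidable already for Gaussian means \citep{cm}, and we have not determined that loss here. Under unknown and unequal sampling we treat only a common distance, and we do not know whether \eqref{upperb} is sharp for sources of intermediate size. We do not claim that the dependence on $\mu$ is optimal, and our stopping rules need an upper bound on $\mu$, which TransMC does not. Finally, the procedures have not been tested numerically.

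\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf1}

The probabilistic part of the argument is the following lemma, proved in Section~\ref{sec:oracle}.

\begin{lemma}\label{lem:update}
Let Assumptions~\ref{A2}--\ref{A4} hold. Let $\cD$ consist of $n\ge2$ observations with a common sampling matrix $P$, each drawn from a matrix $A_k$ with $|A_k-A_0|_*\le\theta$. Let $B$ be the average of these matrices over the paired observations. Fix $F$ and $B'$ with entries in $[-a,a]$ and $|B'-A_0|_*\le\theta'$. Write $\eps=\eps(n)$. With probability at least $1-e^{-t}/2$, the matrix $G=\Update(F,\cD)$ satisfies both
\begin{align}
\|G-B\|_P&\le\big(\|F-B'\|_P^2+C\eps(\theta+\theta')\big)^{1/2}+C\eps,\label{upd1}\\
\|G-B\|_P^2&\le C(\mu r\eps^2+\eps\theta).\label{upd2}
\end{align}
\end{lemma}

\subsubsection{Analysis of the updates}

Write $\gamma_\ell=\gamma(2^\ell n_0)$, $z=\mu^2\sigma^2t$ and $\cR=\cR(z)$. Let $\theta_\ell$ be the largest $\eta_k$ among the datasets that meet $\cD_\ell$, so that $\theta_0=0$. Put $\theta_{J+1}=\infty$. Let $B_\ell$ be the matrix $B$ of Lemma~\ref{lem:update} for $\cD_\ell$, and set $x_\ell=\sqrt\mu\,\|F_\ell-B_\ell\|_P$. Then
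\begin{equation}\label{err}
|F_\ell-A_0|_2\le x_\ell+\theta_\ell .
\end{equation}
The matrix $F_{\ell+1}$ is independent of $\cD_\ell$. Condition on it and apply Lemma~\ref{lem:update} with $B'=B_{\ell+1}$, or with $B'=A_0$ if $\ell=J$. Since $J+1\le\log_2(2N/n_0)$, with the stated probability we have
\begin{equation}\label{rec}
x_\ell\le(x_{\ell+1}^2+C\gamma_\ell\theta_{\ell+1})^{1/2}+C\gamma_\ell\quad(\ell<J),\qquad
x_\ell^2\le C(r\gamma_\ell^2+\gamma_\ell\theta_\ell)\quad(\ell\le J).
\end{equation}

Define $q_\ell=\min\{r,\lfloor\theta_{\ell+1}/\gamma_\ell\rfloor\}$, so that $q_J=r$. We claim that
\begin{equation}\label{budget}
\sum_{\ell=0}^Jq_\ell\gamma_\ell^2\le8\cR .
\end{equation}
Fix $1\le s\le q_\ell$ and any $k$. If $N_k<2^{\ell+2}n_0$, then $z/N_k\ge\gamma_\ell^2/4$. Otherwise $\cD_{\ell+1}$ exists and lies within datasets $0,\ldots,k$, so $\eta_k/s\ge\theta_{\ell+1}/s\ge\gamma_\ell$. Hence the $s$-th term of \eqref{R} is at least $\gamma_\ell^2/4$. Since $\gamma_\ell^2$ halves at each level, $\sum_{\ell:q_\ell\ge s}\gamma_\ell^2$ is at most eight times that term. Summing over $s$ proves \eqref{budget}.

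Let $\ell_*$ be the smallest $\ell$ with $q_\ell=r$. If $\ell_*\ge1$, then $q_{\ell_*-1}<r$ gives $\theta_{\ell_*}\le\sqrt2\,r\gamma_{\ell_*}$. This also holds if $\ell_*=0$. By \eqref{rec} and \eqref{budget},
\[
x_{\ell_*}^2\le Cr\gamma_{\ell_*}^2\le C\cR .
\]
For $\ell<\ell_*$ we have $\gamma_\ell\theta_{\ell+1}\le(q_\ell+1)\gamma_\ell^2$. We iterate the first inequality in \eqref{rec}, using $\sqrt{(x+y)^2+u}\le\sqrt{x^2+u}+y$ for $x,y,u\ge0$. For every $j\le\ell_*$ this gives
\begin{equation}\label{xj}
x_j\le\Big(x_{\ell_*}^2+C\sum_{j\le\ell<\ell_*}(q_\ell+1)\gamma_\ell^2\Big)^{1/2}+C\sum_{\ell\ge j}\gamma_\ell\le C(\sqrt\cR+\gamma_j).
\end{equation}

\subsubsection{Analysis of the stopping rule}

Let $j_*$ be the smallest $j$ with $\gamma_j^2\le8\cR$. By \eqref{budget}, $j_*\le\ell_*$. For $1\le j\le j_*$ we have $\gamma_{j-1}^2>8\cR$, so \eqref{budget} forces $q_{j-1}=0$, that is, $\theta_j<\sqrt2\gamma_j$. Together with \eqref{err} and \eqref{xj}, this gives
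\[
|F_j-A_0|_2\le C(\sqrt\cR+\gamma_j),\qquad 0\le j\le j_* ,
\]
where $C$ does not depend on $C_2$. For $j<j_*$ we have $\sqrt\cR\le\gamma_j$, and hence $|F_{j_*}-F_j|_2\le C_2\gamma_j$ once $C_2$ is large. Therefore $\hat\ell\ge j_*$, and
\[
|\hat A_C-A_0|_2\le C_2\gamma_{j_*}+|F_{j_*}-A_0|_2\le C\sqrt\cR .
\]
Also $|\hat A_C-A_0|_2\le2a$, which completes the proof. \qed

\begin{remark}
If $r$ and the $h_k$ are known, one can output $F_{j_*}$. Its bound uses \eqref{rec} only for $j_*\le\ell\le\ell_*$. In \eqref{R}, take $k$ to be the last dataset that meets $\cD_{\ell_*}$. This gives $\cR\le r\gamma_{\ell_*}^2+2\theta_{\ell_*}^2\le5r^2\gamma_{\ell_*}^2$, and so $2^{\ell_*-j_*}\le40r^2$. With $t=3M$ the failure probability is at most $e^{-3M}\log_2(80r^2)\le e^{-M}$, whatever $N$ is.
\end{remark}

\subsection{Proof of Theorem \ref{thm:lower}}

We use Assouad's method on matrices with repeated columns, in the spirit of the construction in \citet{klt}. The new feature is that the rank-one components have different sizes, and each source omits as many of the largest ones as its distance allows.

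Assume $m_1=M$ without loss of generality. Let $\varsigma=v>0$ for the first claim, which is trivial if $v=0$. For the second claim it then suffices to treat $\varsigma=a$. Put
\[
\delta_k=\varsigma\sqrt{M/N_k},\qquad f(x)=\min_{0\le k\le K}(x\delta_k+\eta_k),\qquad r'=\lceil r/2\rceil .
\]
The function $f$ is concave and strictly increasing, with $f(0)=0$. For $s\le r'$ let $\tau_s=\beta(f(s)-f(s-1))$. Here $\beta$ is the largest number in $(0,1/8]$ for which $T:=\sum_{s\le r'}\tau_s^2\le a^2/2$. By Hardy's inequality, and because the terms of \eqref{R} do not increase with $s$,
\[
\sum_{s\le r'}(f(s)-f(s-1))^2\ge\frac14\sum_{s\le r'}\Big(\frac{f(s)}s\Big)^2\ge\frac18\cR(\varsigma^2M).
\]
Hence $T\ge\min\{a^2/2,\cR(\varsigma^2M)/512\}$.

Let $c_s=\lceil m\tau_s^2/a^2\rceil$. Since $\sum_sc_s<m/2+r'\le m+1/2$, there are disjoint sets of columns $I_s$ with $|I_s|=c_s$. Put $b_s=\tau_s\sqrt{m/c_s}\le a$. For sign vectors $\omega_1,\ldots,\omega_{r'}\in\{\pm1\}^M$, define
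\[
A_k=\sum_{s\le r':\ \beta f(s)>\eta_k}b_s\,\omega_s\mathbf 1_{I_s}^T,\qquad k=0,\ldots,K .
\]
The target contains all $r'$ components, and the $s$-th component has $|\cdot|_*$ norm $\tau_s$. Source $k$ omits an initial segment $\{1,\ldots,s_k\}$, possibly empty. So $|A_k-A_0|_*\le\beta f(s_k)\le\eta_k$, and every such tuple lies in $\Omega$.

Let $k(s)$ be the largest $k$ with $\beta f(s)>\eta_k$. Only $N_{k(s)}$ observations depend on $\omega_s$. From $f(s)\le s\delta_{k(s)}+\beta f(s)$ and concavity,
\[
\tau_s\le\beta f(s)/s\le\delta_{k(s)}/4 .
\]
Now flip one sign $\omega_{sj}$. If $\varsigma=v$, the Kullback--Leibler divergence between the two laws of the data is $2N_{k(s)}\tau_s^2/(Mv^2)\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. If $\varsigma=a$ and $8N\le m_1m_2$, that distance is at most the probability of sampling a changed entry, which is at most
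\[
\frac{N_{k(s)}c_s}{Mm}\le\frac{N_{k(s)}\tau_s^2}{a^2M}+\frac N{Mm}\le\frac1{16}+\frac18<\frac14 .
\]

Draw the signs uniformly at random. Given $\hat A$, let $\hat\omega_{sj}$ be the sign of $\sum_{l\in I_s}\hat A_{jl}$, with ties broken arbitrarily. Then
\[
|\hat A-A_0|_2^2\ge W:=\sum_{s,j}\frac{\tau_s^2}M\mathbf 1\{\hat\omega_{sj}\ne\omega_{sj}\}.
\]
Each sign is wrong with probability at least $(1-1/4)/2$, so $\Eb W\ge3T/8$. Since $W\le T$, we get $\Pb(W\ge T/8)\ge1/4$. \qed

\subsection{Proof of Theorem \ref{thm:hetero}}

We use Lemmas~\ref{lem:dec}, \ref{lem:dev} and~\ref{lem:restart} from Section~\ref{sec:tech}, and the following deterministic fact.

\begin{lemma}\label{lem:keep}
Let $\delta,\eta\ge0$, $\gamma>0$ and $C'\ge1$. Suppose $|F-B|_2\le C'(\delta+\eta)$ and $|G-B|_2^2\le C'(\delta^2+\gamma\eta+\gamma^2)$. If $C_2\ge3C'$, then
\[
|\Keep(F,G;\gamma)-B|_2^2\le C\{\delta^2+\eta(\eta\wedge\gamma)\},
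\]
where $C$ depends only on $C'$ and $C_2$.
\end{lemma}

\begin{proof}
If $\delta+\eta\le\gamma$, then $|F-G|_2\le3C'\gamma$. The output is $F$, and the claim follows. Now let $\delta+\eta>\gamma$. The output is within $C_2\gamma$ of $G$, so it suffices to bound $\gamma\eta+\gamma^2$. This is $O(\eta(\eta\wedge\gamma))$ if $\eta\ge\gamma/2$, and $O(\delta^2)$ otherwise.
\end{proof}

\subsubsection{Analysis of the final step}

Write $\gamma_0=\gamma(n_0)$ and $\gamma_N=\gamma(N)$. Condition on the pilot $F$, which is independent of $\cD$. Put $\delta=\sqrt\mu\,\|F-\bar A\|_{P^{(0)}}$, so that $|F-A_0|_2\le\delta+\eta$. Lemma~\ref{lem:update}, with $B=A_0$, $B'=\bar A$, $\theta=0$ and $\theta'=\eta$, gives
\[
|G-A_0|_2^2\lesssim\min\{r\gamma_0^2,\ \delta^2+\gamma_0\eta+\gamma_0^2\}
\]
with probability at least $1-e^{-t}/2$. By Lemma~\ref{lem:keep} and $|\hat A_P-G|_2\le C_2\gamma_0$,
\begin{equation}\label{final}
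|\hat A_P-A_0|_2^2\lesssim\min\{r\gamma_0^2,\ \delta^2+\eta(\eta\wedge\gamma_0)\}.
\end{equation}
It remains to bound $\delta$. We use at most two further events, each with failure probability at most $e^{-t}/8$. In the pilot sample, dataset $k$ has average sampling matrix $pP^{(k)}$.

\subsubsection{Analysis of the pilot in version (a)}

Apply Lemma~\ref{lem:restart} with $B=\bar A$. By \eqref{hetcond}, $2\langle\Gamma,H\rangle\le2L_2\eps(N)|H|_*$, so we may take $\beta=0$ if $C_1\ge4L_2$. Since $P^{(0)}\le3\kappa p\bar P$, we get
\[
\delta^2\lesssim r\gamma_N^2+\gamma_N\eta\lesssim r\gamma_N^2+\eta(\eta\wedge\gamma_0).
\]
The last step uses $\gamma_N\eta\le\min\{\gamma_0\eta,\gamma_N^2+\eta^2\}$. With \eqref{final}, this proves (a).

\subsubsection{Analysis of the pilot in version (b)}

Apply Lemma~\ref{lem:restart} with $B=A_0$. Since $\|A_k-A_0\|_{P^{(k)}}\le\sqrt\kappa\,\eta$, the Cauchy--Schwarz inequality allows $\beta=2\sqrt\kappa\,\eta$. Hence
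\begin{equation}\label{pool}
|\tilde A-\bar A|_2\le|\tilde A-A_0|_2+\eta\lesssim\sqrt r\,\gamma_N+\eta .
\end{equation}

For the fused pilot, write a feasible point of \eqref{fused} as $U=A_0+H$ and $U_k=A_k+H_k$. Put
\[
\Psi=|H|_*+\sum_k\sqrt{\alpha_k}\,|H_k-H|_*,\qquad x^2=p\sum_k\alpha_k\|H_k\|_{P^{(k)}}^2 .
\]
Let $Z_k=\sum_ig_i^{(k)}X_i^{(k)}$, with independent standard Gaussian weights, and let $Z=\sum_kZ_k$. Then
\[
\sum_k\langle Z_k,H_k\rangle=\langle Z,H\rangle+\sum_k\langle Z_k,H_k-H\rangle .
\]
Decompose $Z$ and each $Z_k$ by Lemma~\ref{lem:dec}. Its moment bound and $K\le d^\kappa$ give
\[
\Eb\max_k\frac{\|Z_k'\|}{\sqrt{n_k/m}}\le C(K+1)^{1/(1+\log d)}\le C .
\]
The matrices $H$ and $H_k-H$ have entries in $[-4a,4a]$. Therefore
\[
\Eb\sup_{\Psi\le\rho}\Big|\sum_k\langle Z_k,H_k\rangle\Big|\le C\{\rho\sqrt{NM}+a(K+1)M\}.
\]
So Lemma~\ref{lem:dev} applies with $(K+1)t$ in place of $t$, with $\Phi$ the minimum of $\Psi/\sqrt{K+1}$ over feasible $H$, and with the true matrices as offsets. Taking $R=2C_0\sqrt{K+1}\,\eps(N)$ and $C_1\ge 2C_0$ bounds the centered loss difference by $\lambda\Psi+x^2/2+(K+1)\lambda^2$.

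Now compare the minimizer of \eqref{fused} with $(A_0,A_0,A_1,\ldots,A_K)$. We have $|U_k-U|_*\ge|H_k-H|_*-\eta$ and $\sum_k\sqrt{\alpha_k}\le\sqrt{K+1}$. With $\psi$ as in \eqref{psi} below, the minimizer therefore satisfies
\[
\frac{x^2}2\le\lambda\psi(H)-2\lambda\sum_k\sqrt{\alpha_k}\,|H_k-H|_*+6\lambda\eta\sqrt{K+1}+(K+1)\lambda^2 .
\]
Let $\bar H=\sum_k\alpha_kH_k=\check A-\bar A$. The function $\psi$ is $2$-Lipschitz for $|\cdot|_*$, and $\alpha_k\le\sqrt{\alpha_k}$. So the first two terms on the right sum to at most $\lambda\psi(\bar H)\le2\lambda\sqrt{2r}\,|\bar H|_2$. Also $|\bar H|_2^2\le3\mu x^2$ by convexity. Solving for $x$, and writing $\gamma_S=\sqrt{K+1}\,\gamma_N$, we obtain
\[
|\check A-\bar A|_2^2\lesssim r\gamma_N^2+\gamma_S\eta+\gamma_S^2 .
\]
This bound, \eqref{pool} and Lemma~\ref{lem:keep} give $\delta^2\le\mu\kappa|F-\bar A|_2^2\lesssim r\gamma_N^2+\eta(\eta\wedge\gamma_S)$. Since $\gamma_0\vee\gamma_S=\gamma(n_*)$, inequality \eqref{final} proves (b). \qed

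\subsection{Proof of Proposition \ref{prop:need}}

Assume $m_1=M$. Split the columns into $r$ equal groups, and each group into two halves. For $\omega\in\{\pm1\}^{r\times M}$, let $S_{jl}=\omega_{sj}$ on the first half of group $s$ and $S_{jl}=-\omega_{sj}$ on the second half. Then $S$ has rank at most $r$, and its entries sum to zero. Put
\[
j_0=\lceil\log_2(8K)\rceil,\qquad b=\min\Big\{\frac v4\sqrt{\frac{rM}{n_0}},\ \frac{a\wedge\eta}{2j_0}\Big\},\qquad A_0=bS .
\]
We hide $S$ behind random shifts, much as in the geometric mechanism of \citet{grs}. Draw $\omega$ uniformly. Draw independent odd integers $u_1,\ldots,u_K$ from the law $\pi(\pm(2i+1))=2^{-i-2}$, $i\ge0$. Set
\[
A_k=A_0+bu_k\mathbf 1\mathbf 1^T,\qquad P^{(k)}_{jl}=\frac{1-\sign(u_k)S_{jl}/3}{m_1m_2}.
\]
With probability at least $1-K2^{-j_0}\ge7/8$, all $|u_k|\le2j_0-1$. In that case the tuple lies in $\Omega$.

Fix $\omega$ and an even integer $y$. The probability that source $k$ samples $(j,l)$ and that $(A_k)_{jl}=by$ is
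\[
\pi(y-S_{jl})\,\frac{1-\sign(y-S_{jl})S_{jl}/3}{m_1m_2}.
\]
This does not depend on $S_{jl}$. Indeed, $\frac23\pi(y-1)=\frac43\pi(y+1)$ for $y\ge2$, the case $y\le-2$ is symmetric, and $\pi(-1)=\pi(1)$ covers $y=0$. So the source data are independent of $\omega$ and of the target data.

Flipping one sign changes the law of the target data by a divergence $2n_0b^2/(rMv^2)\le1/8$. The last step in the proof of Theorem~\ref{thm:lower}, with $T=b^2$ and signed sums over each group, shows that $|\hat A-A_0|_2^2\ge b^2/8$ with probability at least $1/4$ under this prior. Removing the prior mass outside $\Omega$ leaves at least $1/8$. \qed

\subsection{Technical lemmas}\label{sec:tech}

Throughout this section, $(X_i,Y_i)_{i\le n}$ are independent and $Y_i=\Theta_i(X_i)+\xi_i$ with $\|\Theta_i\|_\infty\le a$. The noise satisfies Assumption~\ref{A4}. The sampling matrix $P_i$ of $X_i$ satisfies Assumption~\ref{A3}(2)--(3), and blanks are allowed. The variables $g_i$ are independent standard Gaussians, independent of the data.

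\subsubsection{Spectral norm analysis for all sample sizes}

With few observations per row, $\|\sum_ig_iX_i\|$ can be much larger than $\sqrt{n/m}$. Our test matrices have bounded entries, so it is enough to bound the norm after removing a part with small $\ell_1$ norm. Regularization by deletion goes back to \citet{fo} and \citet{llv}, whose bounds are in terms of the largest edge probability. To work under Assumption~\ref{A3}, we use a resolvent barrier in the style of \citet{bss} and \citet{sv}.

\begin{lemma}\label{lem:dec}
Let $q=1+\log d$. There is a decomposition $\sum_{i\le n}g_iX_i=Z'+Z''$ with
\[
(\Eb\|Z'\|^q)^{1/q}\le C\sqrt{n/m},\qquad \Eb\|Z''\|_1\le CM ,
\]
where $C$ depends only on $L_1$.
\end{lemma}

\begin{proof}
Put $\nu=L_1n/m$. If $\nu\le1$, take $Z'=0$; then $\Eb\|Z''\|_1\le n\le m$. Assume from now on that $\nu>1$.

\emph{The case $\nu\ge\log^2d$.} Take $Z''=0$. Given the $X_i$, the entries of $Z'$ are independent centered Gaussians, whose variances are the sampling counts. Let $c^*$ be the largest row or column sum of these variances, and let $c_*$ be the largest single variance. Theorem 3.1 of \citet{bvh16} bounds the expected norm of such a matrix by $C(\sqrt{c^*}+\sqrt{c_*\log d})$. The norm is a $\sqrt{c_*}$-Lipschitz function of standard Gaussians, so its conditional $L^q$ norm obeys the same bound.

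A sum $S$ of independent Bernoulli variables satisfies $\Eb e^S\le e^{2\Eb S}$. By a union bound, the $L^q$ norms of $c^*$ and $c_*$ are $O(\nu+\log d)$ and $O(\nu/\log^2d+\log d)$. Hence $(\Eb\|Z'\|^q)^{1/q}\lesssim\sqrt\nu+\log d\lesssim\sqrt\nu$.

\emph{The case $1<\nu<\log^2d$.} View the rows and columns as $d$ vertices, and each nonblank $X_i$ as an edge. An observation hits a given edge with probability at most $1/n$, and a given vertex with probability at most $\nu/n$. If edge $i$ has endpoints $j,l\in[d]$, let $S_i=e_je_l^T+e_le_j^T\in\Rb^{d\times d}$. Then $S_i^2$ is the coordinate projection onto the endpoints. For a blank, let $S_i=0$.

Put $\tau=200\sqrt\nu$ and $\Lambda_0=\tau I$, and write $G_i=\Lambda_i^{-1}$. Call a vertex $x$ \emph{blocked} at step $i$ if
\[
(G_{i-1})_{xx}>2/\tau\qquad\text{or}\qquad\sum_{i'<i}g_{i'}^2(S_{i'}^2)_{xx}>2\nu .
\]
\emph{Accept} edge $i$ if neither endpoint is blocked and $|g_i|\le\sqrt\nu$. In that case set
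\[
\Lambda_i=\Lambda_{i-1}-g_iS_i+(200g_i^2/\tau)S_i^2 .
\]
Otherwise set $\Lambda_i=\Lambda_{i-1}$. Let $Z'$ be the sum of $g_iX_i$ over the accepted edges, and let $Z''$ be the rest.

\emph{(1) Bounding $\|Z'\|$.} Consider an accepted step with $G=G_{i-1}\succ0$ and $g=g_i$. Let $Q=(e_j,e_l)\in\Rb^{d\times2}$ and $E=\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$. Then $\Lambda_i=\Lambda_{i-1}-QTQ^T$, where $T=gE-(200g^2/\tau)I$ and $\|T\|\le2|g|$. The matrix $\Sigma=Q^TGQ$ has $\|\Sigma\|\le\tr\Sigma\le4/\tau$, so $\|T\|\|\Sigma\|\le1/2$. Hence $0\prec G_i\preceq2G$, and the Neumann series gives
\[
G_i=G+\Delta,\qquad\Delta=GQWQ^TG,\qquad W=\sum_{k\ge0}T(\Sigma T)^k .
\]
Here $\|W\|\le4|g|$ and $\|W-T\|\le2\|T\|^2\|\Sigma\|\le32g^2/\tau$. Thus
\begin{equation}\label{W}
W\preceq gE-(168g^2/\tau)I .
\end{equation}
By induction, $\Lambda_n\succ0$. At each vertex the accepted $g_i^2$ sum to at most $3\nu$. It follows that
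\[
\sum_{i\text{ accepted}}g_iS_i\preceq(\tau+600\nu/\tau)I=203\sqrt\nu\,I .
\]
The largest eigenvalue of the left side is $\|Z'\|$, so $\|Z'\|\le203\sqrt\nu$.

\emph{(2) Bounding $\Eb\tr G_i^4$.} At an accepted step put $\pi_k=\tr(Q^TG^kQ)$. These are the moments of a positive measure on $(0,\infty)$. H\"older's inequality gives $\pi_2\pi_4\le\pi_1\pi_5$ and $\pi_2^4\le\pi_1^3\pi_5$. Using $\pi_1\le4/\tau$, $|g|\le\tau/200$ and \eqref{W}, we get
\begin{align*}
\tr(G^3\Delta)&=\tr(WQ^TG^5Q)\le2g(G^5)_{jl}-168g^2\pi_5/\tau,\\
\tr(G^2\Delta^2)&\le\|W\|^2\pi_2\pi_4\le64g^2\pi_5/\tau,\\
\tr(\Delta^4)&\le\|W\|^4\pi_2^4\le g^2\pi_5/\tau .
\end{align*}
Expanding the fourth power and applying Cauchy--Schwarz to the mixed terms gives
\[
\tr G_i^4\le\tr G^4+4\tr(G^3\Delta)+8\tr(G^2\Delta^2)+3\tr(\Delta^4)\le\tr G^4+8g(G^5)_{jl}.
\]
Acceptance does not depend on the sign of $g_i$, so the last term has conditional mean zero. Hence $\Eb\tr G_i^4\le d/\tau^4$ for all $i$.

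\emph{(3) Bounding $\Eb\|Z''\|_1$.} By \eqref{W}, $(G_i)_{xx}\le1/\tau+\mathcal M_i(x)$. Here $\mathcal M(x)$ is the martingale that starts at zero and has increment $2g_i(G_{i-1})_{xj}(G_{i-1})_{xl}$ at accepted steps, and zero at other steps. Each edge has probability at most $1/n$, so
\[
\sum_x\Eb\mathcal M_n(x)^2\le\frac4n\sum_{i=1}^n\Eb\sum_x\big((G_{i-1}^2)_{xx}\big)^2\le\frac4n\sum_{i=1}^n\Eb\tr G_{i-1}^4\le\frac{4d}{\tau^4}.
\]
By Doob's maximal inequality, the expected number of vertices ever blocked by the first rule is at most $4d/\tau^2\le d/\nu$. The sum $\sum_{i\le n}g_i^2(S_i^2)_{xx}$ has mean at most $\nu$ and variance at most $3\nu$. By Chebyshev's inequality, the second rule blocks at most $3d/\nu$ vertices in expectation. The set blocked at step $i$ is independent of $(X_i,g_i)$. Therefore
\[
\Eb\|Z''\|_1\le n\cdot\frac\nu n\cdot\frac{4d}\nu+n\,\Eb\big[|g_1|\mathbf 1\{|g_1|>\sqrt\nu\}\big]\le4d+\frac{2n}\nu\le10M .\qedhere
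\]
\end{proof}

\subsubsection{A uniform deviation bound}

We use three published inequalities. In each, $C$ is universal and $s\ge1$.
\begin{itemize}
\item[(I)] \emph{Talagrand's inequality} \citep{kr}. Let $S=\sup_f|\sum_if_i(X_i)|$ over a countable class. Suppose the $f_i(X_i)$ are centered and bounded by $b$, and their variances sum to at most $V$. Then $S\le C(\Eb S+\sqrt{Vs}+bs)$ with probability at least $1-e^{-s}$.
\item[(II)] \emph{Self-bounding functions} \citep[Theorem 6.12]{blm}. Let $f\ge0$ be a function of independent variables, and let $f_i$ not depend on the $i$-th one. If $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$, then $f\le C(\Eb f+s)$ with probability at least $1-e^{-s}$.
\item[(III)] \emph{Sub-Gaussian comparison} \citep[Theorems 8.5.5 and 8.6.1]{vershynin}. Let $\xi_i$ be independent with $\Eb e^{u\xi_i}\le e^{u^2v^2/2}$ for all $u$. Let $\mathcal V\subset\Rb^n$ be bounded, with $0\in\mathcal V$. With probability at least $1-2e^{-s}$,
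\[
\sup_{y\in\mathcal V}|\langle\xi,y\rangle|\le Cv\Big(\Eb\sup_{y\in\mathcal V}\langle g,y\rangle+\sqrt s\sup_{y\in\mathcal V}\|y\|_2\Big).
\]
\end{itemize}

Fix offset matrices $O_i$ with $\|O_i\|_\infty\le3a$. For a tuple $H=(H_1,\ldots,H_n)$ of matrices, let $\|H\|_\circ^2=n^{-1}\sum_i\|H_i\|_{P_i}^2$. Let $\cE(H)$ be the quantity
\[
\frac1n\sum_{i=1}^n\Big\{\big(Y_i-(O_i+H_i)(X_i)\big)^2-\big(Y_i-O_i(X_i)\big)^2\Big\}
\]
minus its expectation.

\begin{lemma}\label{lem:dev}
Let $\mathcal H$ be a class of tuples with $\|H_i\|_\infty\le4a$, let $\Phi:\mathcal H\to[0,\infty)$, and let $t\ge1$. Suppose that for all $\rho>0$,
\begin{equation}\label{width}
\Eb\sup_{\Phi(H)\le\rho}\Big|\sum_ig_iH_i(X_i)\Big|\le C'(\rho\sqrt{nt}+at),
\end{equation}
where an empty supremum is zero. Put $\eps=\sigma\sqrt{t/n}$ and fix $R\ge\eps$. With probability at least $1-e^{-t}/8$,
\[
|\cE(H)|\le C_0\eps\big(\Phi(H)+R+\|H\|_\circ^2/R\big)\qquad\text{for all }H\in\mathcal H,
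\]
where $C_0\ge1$ depends only on $C'$.
\end{lemma}

By Lemma~\ref{lem:dec}, condition \eqref{width} holds for $t\ge M$ when $H_1=\cdots=H_n$ and $\Phi(H)=|H_1|_*$. We call this the \emph{matrix case}.

\begin{proof}
Fix an integer $j\ge0$. Let $\mathcal T$ consist of $0$ and of all $H\in\mathcal H$ with $\Phi(H)+\|H\|_\circ^2/R\le2^jR$. Put $s=6\cdot2^jt$ and $U=2^jn\eps R$. Let $\mathcal V$ be the closure of $\{\pm(H_i(X_i))_{i\le n}:H\in\mathcal T\}$, and let $\cW=\Eb_g\sup_{y\in\mathcal V}\langle g,y\rangle$. By \eqref{width} and $R\ge\eps$,
\begin{equation}\label{scales}
\sigma\Eb\cW+\sigma^2s+\sigma\sqrt{s\,n2^jR^2}\le CU,\qquad\sup_{\mathcal T}\|H\|_\circ^2\le2^jR^2 .
\end{equation}
By continuity, all suprema may be taken over countable dense subsets.

The $i$-th summand in the definition of $\cE(H)$ equals $\phi_i(H_i(X_i))-2\xi_iH_i(X_i)$, where $\phi_i(y)=y^2+2y(O_i-\Theta_i)(X_i)$. The function $\phi_i$ vanishes at zero and is $16a$-Lipschitz on $[-4a,4a]$. Symmetrization, contraction and the comparison of Rademacher with Gaussian averages give
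\[
\Eb\sup_{\mathcal T}\Big|\sum_i\big\{\phi_i(H_i(X_i))-\Eb\phi_i(H_i(X_i))\big\}\Big|\le Ca\,\Eb\cW .
\]
The summands are bounded by $Ca^2$, and their variances sum to at most $Ca^2n2^jR^2$. By (I) and \eqref{scales}, this supremum is at most $CU$ with probability at least $1-e^{-s}$. The same argument with $\phi_i(y)=y^2$ gives, with the same probability,
\begin{equation}\label{rad}
\sup_{y\in\mathcal V}\|y\|_2^2\le n2^jR^2+CU\le Cn2^jR^2 .
\end{equation}

Define $\cW_i$ like $\cW$, with the $i$-th coordinate omitted. Jensen's inequality gives $\cW_i\le\cW$. If $\hat y(g)$ maximizes $\langle g,y\rangle$ over $\mathcal V$, then $\cW-\cW_i\le\Eb_g[g_i\hat y_i]\le4a$. Summing the first of these two inequalities over $i$ gives $\sum_i(\cW-\cW_i)\le\cW$. So (II) applies to $\cW/(4a)$, and $\cW\le C(\Eb\cW+as)$ with probability at least $1-e^{-s}$.

Now apply (III) conditionally on the $X_i$. Together with \eqref{scales} and \eqref{rad}, it gives $\sup_{\mathcal T}|\sum_i\xi_iH_i(X_i)|\le CU$. Altogether, $\sup_{\mathcal T}|\cE|\le C2^j\eps R$ with probability at least $1-5e^{-s}$.

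These failure probabilities sum over $j$ to less than $e^{-t}/8$. Every $H$ belongs to the set $\mathcal T$ for some $j$ with $2^jR\le R+2(\Phi(H)+\|H\|_\circ^2/R)$. This proves the lemma.
\end{proof}

\subsubsection{Oracle inequalities and proof of Lemma \ref{lem:update}}\label{sec:oracle}

Let $H^\perp$ be obtained from $H$ by projecting out the column space and the row space of $A_0$. The matrix $H-H^\perp$ has rank at most $2r$ and Frobenius norm at most $\|H\|_F$. Moreover $|A_0+H^\perp|_*=|A_0|_*+|H^\perp|_*$. This yields the standard bound
\begin{equation}\label{psi}
\psi(H):=|A_0|_*-|A_0+H|_*+|H|_*\le2|H-H^\perp|_*\le2\sqrt{2r}\,|H|_2 .
\end{equation}
In the next two lemmas, $\eps=\eps(n)$ and $\lambda\ge2C_0\eps$, with $C_0$ from the matrix case of Lemma~\ref{lem:dev}.

\begin{lemma}\label{lem:restart}
Suppose the entries of $P=n^{-1}\sum_iP_i$ are at least $1/(3\mu m_1m_2)$. Fix $B$ with $\|B\|_\infty\le a$, and put $\Gamma=n^{-1}\sum_iP_i\odot(\Theta_i-B)$. Suppose $2\langle\Gamma,H\rangle\le\frac\lambda2|H|_*+\beta\|H\|_P$ for all $H$. With probability at least $1-e^{-t}/8$, the solution of \eqref{restart} satisfies
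\[
\|\hat A-B\|_P^2\le C\big(\mu r\lambda^2+\lambda|B-A_0|_*+\beta^2\big).
\]
\end{lemma}

\begin{proof}
Let $H=\hat A-B$ and $x=\|H\|_P$, and take $O_i=B$. Optimality gives
\[
x^2-2\langle\Gamma,H\rangle+\cE(H)\le\lambda(|B|_*-|B+H|_*).
\]
Lemma~\ref{lem:dev} with $R=2C_0\eps$ gives $|\cE(H)|\le(\lambda|H|_*+\lambda^2+x^2)/2$. Hence
\[
x^2/2\le\lambda\psi(H)+2\lambda|B-A_0|_*+\beta x+\lambda^2/2 .
\]
By \eqref{psi}, $\psi(H)\le2\sqrt{6\mu r}\,x$. Solving for $x$ finishes the proof.
\end{proof}

The next lemma is what removes the sample-balance condition. The initial error $F-B'$ is treated as part of a fixed offset, so its nuclear norm never enters. Oracle inequalities with leading constant one were obtained for known sampling by \citet{klt}.

\begin{lemma}\label{lem:correct}
Suppose $P_1=\cdots=P_n=P$, and let $B=n^{-1}\sum_i\Theta_i$. Fix $F$ and $B'$ with entries in $[-a,a]$. With probability at least $1-e^{-t}/8$, the solution of \eqref{correct} satisfies
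\[
\|\clip(F+\hat D)-B\|_P\le\big(\|F-B'\|_P^2+2\lambda|B-B'|_*\big)^{1/2}+6C_0\eps .
\]
\end{lemma}

\begin{proof}
Denote the square root on the right by $u$. The matrix $D^*=B-B'$ is feasible. Let $H=\hat D-D^*$ and $x=\|F+\hat D-B\|_P$, and take $O_i=F+D^*$. The expected loss of a fixed matrix $A$ is $\|A-B\|_P^2$ plus a constant. Optimality therefore gives
\[
x^2-\|F-B'\|_P^2+\cE(H)\le\lambda(|D^*|_*-|\hat D|_*)\le\lambda(2|D^*|_*-|H|_*).
\]
Apply Lemma~\ref{lem:dev} with the nonrandom value $R=u+2C_0\eps$. The term in $|H|_*$ is absorbed by the penalty, and $\|H\|_P\le x+u$. Thus
\[
x^2-u^2\le C_0\eps\big\{R+(x+u)^2/R\big\}.
\]
If $x>R$, dividing by $x+u$ gives
\[
x-u\le C_0\eps+C_0\eps\,\frac{(x-u)+2u}R\le3C_0\eps+\frac{x-u}2 .
\]
So $x\le u+6C_0\eps$, which also holds if $x\le R$. Clipping does not increase the distance to $B$ in any entry.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:update}]
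Each half has $n'=\lfloor n/2\rfloor\ge n/3$ observations. So $\eps(n')\le\sqrt3\,\eps$, and $\lambda\ge2C_0\eps(n')$ for large $C_1$. The average matrices of the fitting half and the validation half are $B+V$ and $B-V$, where
\[
V=\frac1{2n'}\sum_{i\le n'}\pm(\Theta_{2i}-\Theta_{2i-1})
\]
with independent fair signs. Each term of $V$ has $\|\cdot\|_P$ norm at most $a/n'$. Hence $\Eb\|V\|_P\le a/\sqrt{n'}$. By the bounded differences inequality, $\|V\|_P\le C\eps$ with probability at least $1-e^{-t}/8$.

Condition on the coins. The matrix $B+V$ is an average of the $\Theta_i$, so its entries lie in $[-a,a]$ and $|B+V-A_0|_*\le\theta$. Apply Lemmas~\ref{lem:restart} and~\ref{lem:correct} to the fitting half, with $B+V$ in place of $B$ and $\Gamma=0$. They show that $\clip(F+\hat D)$ satisfies \eqref{upd1} and that $\hat A$ satisfies \eqref{upd2}.

Now condition on the fitting half as well. Label the two candidates $G_1,G_2$ so that the distances $x_j=\|G_j-(B-V)\|_P$ satisfy $x_1\le x_2$. Apply Lemma~\ref{lem:dev} to the validation half and the single matrix $H=G_2-G_1$. We take $O_i=G_1$, $\Phi(H)=\|H\|_P$ and $R=\eps(n')+\|H\|_P$; condition \eqref{width} holds by the Cauchy--Schwarz inequality. If $G_2$ is selected, then
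\[
x_2^2-x_1^2\le|\cE(H)|\le C\eps(x_1+x_2+\eps),
\]
and so $x_2\le x_1+C\eps$. In either case $\|G-B\|_P\le\min_j\|G_j-B\|_P+C\eps$. This gives \eqref{upd1} and \eqref{upd2}. We have used four events, each with failure probability at most $e^{-t}/8$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bandeira and van Handel(2016)]{bvh16}
A.~S. Bandeira and R.~van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44.

\bibitem[Bastani(2021)]{bastani}
H.~Bastani (2021). Predicting with proxies: transfer learning in high dimension. \emph{Management Sci.} 67.

\bibitem[Batson et~al.(2012)]{bss}
J.~Batson, D.~A. Spielman and N.~Srivastava (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

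\bibitem[Brailovskaya and van Handel(2024)]{bvh24}
T.~Brailovskaya and R.~van Handel (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34.

\bibitem[Chakraborty and Maity(2026)]{cm}
A.~Chakraborty and S.~Maity (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

\bibitem[Feige and Ofek(2005)]{fo}
U.~Feige and E.~Ofek (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27.

\bibitem[Ghosh et~al.(2012)]{grs}
A.~Ghosh, T.~Roughgarden and M.~Sundararajan (2012). Universally utility-maximizing privacy mechanisms. \emph{SIAM J. Comput.} 41.

\bibitem[Hanneke and Kpotufe(2022)]{hk}
S.~Hanneke and S.~Kpotufe (2022). A no-free-lunch theorem for multitask learning. \emph{Ann. Statist.} 50.

\bibitem[He et~al.(2024)]{transfusion}
Z.~He, Y.~Sun, J.~Liu and R.~Li (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153.

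\bibitem[Jalan et~al.(2025)]{jalan}
A.~Jalan et al. (2025). Optimal transfer learning for missing not-at-random matrix completion. \emph{ICML}.

\bibitem[Klein and Rio(2005)]{kr}
T.~Klein and E.~Rio (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33.

\bibitem[Klopp(2014)]{klopp}
O.~Klopp (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20.

\bibitem[Koltchinskii et~al.(2011)]{klt}
V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39.

\bibitem[Le et~al.(2017)]{llv}
C.~M. Le, E.~Levina and R.~Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51.

\bibitem[Lepski(1991)]{lepski}
O.~V. Lepski (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

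\bibitem[Li et~al.(2022)]{licaili}
S.~Li, T.~T. Cai and H.~Li (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84.

\bibitem[Lim and Kolar(2026)]{limkolar}
S.~Lim and M.~Kolar (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.

\bibitem[Liu and Weng(2024)]{liuweng}
D.~Liu and H.~Weng (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

\bibitem[Liu et~al.(2025)]{lxw}
D.~Liu, Y.~Xie and H.~Weng (2025). Transfer learning for matrix completion. arXiv:2507.02248.

\bibitem[Negahban and Wainwright(2012)]{nw}
S.~Negahban and M.~J. Wainwright (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.} 13.

\bibitem[Srivastava and Vershynin(2013)]{sv}
N.~Srivastava and R.~Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41.

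\bibitem[Tian and Feng(2023)]{tianfeng}
Y.~Tian and Y.~Feng (2023). Transfer learning under high-dimensional generalized linear models. \emph{J. Amer. Statist. Assoc.} 118.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Yin et~al.(2026)]{yin}
X.~Yin, J.~Jin, S.~J. Sacco, R.~H. Aseltine and K.~Chen (2026). Harnessing source heterogeneity for cluster-structured transfer learning. arXiv:2606.05258.

\bibitem[Zhao et~al.(2026)]{smart}
B.~Zhao, M.~Kolar and J.~Lv (2026). SMART: a spectral transfer approach to multi-task learning. arXiv:2604.20161.

\end{thebibliography}

\end{document}
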